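# First-order phase transitions in Bayesian model selection for generic clusters of Gaussian peaks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tokuda, Nagata and Okada found numerically that Bayesian model selection (BMS) passes from one Gaussian peak to two at a critical fineness of observation, and that the Bayes specific heat has a maximum nearby. We prove that this happens for any fixed number of peaks, for their model and their exponential and normal priors. The ground truth is a cluster of $K_0$ positive peaks whose centers differ by $O(\delta)$ and whose widths differ by $O(\delta^2)$. We let $\delta\to0$, with the fineness between two fixed positive powers of $1/\delta$. For almost every shape of the cluster, BMS selects $1,2,\dots,K_0$ peaks in turn, and we determine each critical fineness with its leading constant. Every change is a first-order transition with latent heat $3\log(1/\delta)$. There the specific heat of a sufficiently large model reaches $\frac94\log^2(1/\delta)$ to leading order, and elsewhere it is of smaller order. The results hold for the noiseless scaling functions and for noisy data. We also treat every two-peak shape up to and through its transition. Peaks that leave the observation window are essential to the signal. If the prior confines them, the critical values are unchanged to leading order, but the newly selected model has no specific heat peak of this order.

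## I. Introduction

How many components a spectrum appears to contain depends on how well it is measured. Overlapping peaks look like one peak in a rough measurement and separate in a fine one. Bayesian model selection (BMS) decides on the number of peaks through the Occam penalty contained in the marginal likelihood [2, 3].

Tokuda, Nagata and Okada [1] call this penalty the intrinsic regularization effect. They studied its dependence on the fineness $\kappa$, the number of observations divided by the noise variance. To monitor it, they introduced the Bayes specific heat, which is the posterior variance of the log likelihood. In their simulations with at most two peaks, BMS moved from coarse models to fine ones as $\kappa$ grew, and the specific heat had a maximum near each change. Three questions remain. First, does BMS pass through every intermediate model when there are many peaks, and at which values of $\kappa$? Second, are these changes sharp in the presence of noise? Third, why should the specific heat of a single model detect a comparison between different models?

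Existing theory addresses neighboring questions. Singular learning theory describes the limit $\kappa\to\infty$ for a fixed truth [4], which lies beyond all the transitions. Local asymptotics treat a truth at a bounded statistical distance from a singularity [5, 6], and finite-sample model selection has been solved for linear regression [7]. Thermodynamic response functions and competing posterior phases are discussed in Refs. [8–10]. For Gaussian mixtures, moment matching gives estimation rates and sample sizes for detecting components [11–15]. We use that idea, together with the heat equation that links centers and widths [12]. To our knowledge, these works determine neither the sequence of Bayesian thresholds for peaks of unknown widths nor its relation to the specific heat.

Here we answer the three questions for the model and priors of Ref. [1], in the limit of a tight cluster of generic shape. We locate every transition of the cascade and derive a scaling form of the specific heat whose height and profile do not depend on the shape. We then show that a large model can imitate all smaller ones by moving its surplus peaks outside the observation window, which is why its specific heat detects BMS. The proofs are in the appendices.

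## II. Statistical ensemble of clustered peaks

Fix a compact interval $I$ of length $L$, and put $\|g\|^2=L^{-1}\int_Ig^2dx$. The candidate models are

$$
f^K(x;w)=\sum_{k=1}^K a_k\exp\Big(-\frac{b_k}{2}(x-c_k)^2\Big),\qquad 0\le K\le\bar K .
$$

As in Ref. [1], the peaks are independent and identically distributed under the prior $p(w\mid f^K)$. The parameters $a_k,b_k,c_k$ are independent, the first two being exponential and the third normal. The hyperparameters are arbitrary and fixed.

To describe the ground truth, fix $b_0>0$ and put

$$
\phi(x)=e^{-b_0x^2/2},\qquad e_\theta(z)=e^{uz+vz^2/2},\qquad\theta=(u,v).
$$

Every peak can be written as $A\phi e_\theta$, where $b=b_0-v$, $c=u/b$ and $a=Ae^{u^2/2b}$. A *configuration* of $j$ peaks is a point $\omega=(A_k,\theta_k)_{k\le j}$ of $\Omega_j=((0,\infty)\times\mathbb R^2)^j$. Its *moments* $m_r(\omega)$ are defined by

$$
F_\omega(z)=\sum_kA_ke_{\theta_k}(z)=\sum_{r\ge0}m_r(\omega)z^r .
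$$

The dilation $\delta\cdot(u,v)=(\delta u,\delta^2v)$ acts on configurations and leaves the $A_k$ unchanged. Fix $2\le K_0\le\bar K$ and a *shape* $\omega_0\in\Omega_{K_0}$. The ground truth is

$$
f_\delta(x)=\phi(x)F_{\delta\cdot\omega_0}(x)=\phi(x)F_{\omega_0}(\delta x).
$$

Its centers differ by $O(\delta)$ and its widths by $O(\delta^2)$. These scales match, because splitting a peak by $\delta$ broadens it by order $\delta^2$. All limits below are taken as $\delta\to0$, and we write $\ell=\log(1/\delta)$.

The data are $Y_i=f_\delta(x_i)+\xi_i/\sqrt{\beta_0}$, where $x_1,\dots,x_n$ are equally spaced across $I$ and the $\xi_i$ are independent standard normal variables. At inverse temperature $\beta$, the fineness is $\kappa=n\beta$ and the Hamiltonian is

$$
H(w)=\frac\beta2\sum_{i=1}^n\Big[(Y_i-f^K(x_i;w))^2-(Y_i-f_\delta(x_i))^2\Big].
$$

The subtracted term depends on neither $w$ nor $K$. BMS maximizes the partition function $Z_K$, and the Bayes specific heat is $\mathcal C_K$:

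$$
Z_K=\int e^{-H(w)}p(w\mid f^K)\,dw,\qquad \mathcal C_K(\kappa)=\langle H^2\rangle-\langle H\rangle^2 .
$$

Here $\langle\cdot\rangle$ is the posterior average in the model $f^K$.

Fix any $T>6K_0$. We let $\kappa$ vary over

$$
\delta^{-1/T}\le\kappa\le\delta^{-T}\tag{1}
$$

in any one of three settings.

* **(a)** The Hamiltonian is replaced by $\frac\kappa2\|f^K-f_\delta\|^2$. Then $-\kappa^{-1}\log Z_K$ and $\mathcal C_K$ are the scaling functions $F$ and $\Lambda$ of Ref. [1].
* **(b)** We vary $\beta=\beta_0$ with $n$ and $\xi$ fixed. This is the Nishimori line.
* **(c)** We vary $\beta$ for a single data set with $n\beta_0\ge\delta^{-T}$, as in parallel tempering.

In (b) and (c) we assume $\ell^4\le n\le\delta^{-T}$. The conclusions then hold on events that do not depend on $\kappa$ and whose probability tends to one.

## III. Coarse-grained models

Put $\mu_r=m_r(\omega_0)$. For $1\le j<K_0$, let $r_j$ be the largest $r$ such that some $\omega\in\Omega_j$ has the moments $\mu_0,\dots,\mu_{r-1}$. Let $d_j$ be the infimum of $|m_{r_j}(\omega)-\mu_{r_j}|$ over these $\omega$. Thus $j$ peaks can reproduce $r_j$ moments, and they miss the next one by at least $d_j$. We set $r_0=0$ and $r_{K_0}=\infty$, and define

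$$
\gamma_r=\min\{\|P\phi\|:P\text{ monic of degree }r\},\qquad \Delta_j=\inf_w\|f^j(\cdot\,;w)-f_\delta\| .
$$

**Proposition 1.** *For Lebesgue-almost every $\omega_0$ and every $1\le j<K_0$,*

$$
2j+1\le r_j\le3j,\qquad r_{j+1}\ge r_j+2,\qquad d_j>0,\qquad\Delta_j\sim d_j\gamma_{r_j}\delta^{r_j}.
$$

The proof is in Appendix B. The numbers $r_j$ and $d_j$ are determined by polynomial equations and inequalities that involve only the shape.

## IV. Finite-size scaling relations

We define the critical values

$$
\kappa_j=\frac{6\ell}{\Delta_j^2}\sim\frac{6\log(1/\delta)}{d_j^2\,\gamma_{r_j}^2\,\delta^{2r_j}}\qquad(1\le j<K_0),\tag{2}
$$

with $\kappa_0=0$ and $\kappa_j=\infty$ for $j\ge K_0$. We call a peak *hidden* if $b\operatorname{dist}(c,I)^2\ge\ell^{9/10}$, and *visible* otherwise.

**Theorem 1.** *For almost every shape $\omega_0\in\Omega_{K_0}$, the following hold in each of the settings (a)–(c), uniformly over the range (1).*

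*(i) Fix $\varepsilon>0$ and $1\le j\le K_0$. If $(1+\varepsilon)\kappa_{j-1}\le\kappa\le(1-\varepsilon)\kappa_j$, then $Z_K/Z_j\to0$ for every $K\ne j$. In particular, BMS selects $f^j$.*

*(ii) For the same $\kappa$ and every $K\ge j$, the posterior probability that $f^K$ has exactly $j$ visible peaks tends to one.*

*(iii) For every $K\ge1$ there are values $\kappa_{j,K}\sim\kappa_j$, which may depend on the noise, such that for $\kappa\le\kappa_K$,*

$$
\frac{\mathcal C_K(\kappa)}{\ell^2}=\sum_{1\le j<\min(K,K_0)}\frac{9}{4\cosh^2\!\big(\tfrac32\,\ell\log(\kappa/\kappa_{j,K})\big)}+o(1).\tag{3}
$$

So any single model with $K\ge K_0$ displays the whole cascade. At order $\ell^2$, its specific heat has exactly $K_0-1$ peaks, one at each change of the selected model. They share the height $\frac94\ell^2$ and have relative width of order $1/\ell$. The profile is the two-phase form known from first-order transitions in lattice systems [16]. Here $\ell$ plays the role of the volume, and $H$ drops by the latent heat $(3+o(1))\ell$. Noise does not affect the leading order.

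The symmetric doublet simulated in Ref. [1] is not generic, because one peak reproduces four of its moments. The next theorem covers it.

**Theorem 2.** *Let $K_0=2$, and let $\omega_0$ be any shape with $\theta_1\ne\theta_2$. Then $r_1\in\{3,4\}$ and*

$$
\Delta_1\sim d_1\delta^{r_1}\min_{\deg P\le2}\|(x^{r_1}-P)\phi\| .
$$

*For $\delta^{-1/T}\le\kappa\le\ell^2\delta^{-2r_1}$, the conclusions of Theorem 1 hold with $\kappa_1=2r_1\ell/\Delta_1^2$ and with the summand of Eq. (3) replaced by*

$$
\frac{r_1^2}{4\cosh^2\!\big(\tfrac{r_1}2\,\ell\log(\kappa/\kappa_{1,K})\big)} .
$$

*This remains true if $f_\delta$ is multiplied by a constant tending to one.*

The doublet of Ref. [1] is $10e^{-5\delta^2}e^{-5x^2}\cosh(10\delta x)$. It has $r_1=4$ and $d_1=10^5/12$. The boundary $\kappa_{\rm c2}(\delta)$ in their phase diagram is therefore asymptotic to an explicit multiple of $\delta^{-8}\log(1/\delta)$. The ridge of $\Lambda$ has the same asymptotic position, and its height is $(4+o(1))\log^2(1/\delta)$.

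## V. Intrinsic regularization effect and hidden peaks

Two phases compete at the $j$th transition of a generic cluster. The coarse phase has $j$ visible peaks and energy close to $\kappa\Delta_j^2/2$. The fine phase has $j+1$ visible peaks and energy $o(\ell)$, but its prior mass is smaller by the factor $\delta^{3+o(1)}$. This is the probability that one more peak has its center within $\delta$ and its width within $\delta^2$ of the cluster. Balancing the two gives Eq. (2). Most of the proof consists of showing that no other arrangement of peaks does better.

The Occam penalty for the new peak is thus $3\ell\sim\frac{3}{2r_j}\log\kappa_j$. The parameter-counting penalty $\frac32\log\kappa$ is $r_j$ times larger. Using it would postpone the transition by the factor $r_j\ge2j+1$.

Both phases occur inside one model because surplus peaks can hide. A peak with $b$ of order $\ell^{1/2}$, at a distance of order $\ell^{1/4}$ from $I$, can be smaller on $I$ than any prescribed power of $\delta$. Such peaks have prior probability $e^{-O(\sqrt\ell)}$. The cost of hiding makes BMS prefer the smaller model, but it is too small to move the transition. The branch $c\to\pm\infty$ is listed among the degenerate solutions in Appendix D of Ref. [1]. Removing it has the following effect.

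**Theorem 3.** *In Theorem 1 or 2, condition the prior of each $(b_k,c_k)$ on a fixed compact subset of $(0,\infty)\times\mathbb R$ that contains $(b_0,0)$ in its interior. Then conclusion (i) holds with the same critical values. However, for $1\le j<K_0$,*

$$
\sup_{\kappa_j/2\le\kappa\le2\kappa_j}\mathcal C_{j+1}(\kappa)=o(\ell^2).
$$

## VI. Discussions

For tight generic clusters, the coarse-to-fine picture of Ref. [1] is correct for any fixed number of peaks, and no intermediate model is skipped. Equation (2) gives the measurement quality needed for each step. The specific heat locates all the steps within one model. By Theorem 3, this diagnostic depends on a feature of the prior that leaves the leading thresholds of BMS unchanged.

The results are asymptotic in $\log(1/\delta)$, so convergence may be slow. Equation (3) does not resolve the plateaus of order one between transitions. For three or more peaks, we do not cover exceptional shapes, which may include those with exactly equal widths. The doublet shows that such shapes can have a different latent heat. The transition from $f^0$ to $f^1$ lies below the range (1).

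## Appendix A: Sums of nearly coincident Gaussians

Throughout, $C$ denotes positive constants independent of $\delta$, and $|\theta|=\max(|u|,|v|^{1/2})$. The heat polynomials are defined by $e_\theta(z)=\sum_rh_r(\theta)z^r$, so that $m_r(\omega)=\sum_kA_kh_r(\theta_k)$. They satisfy

$$
h_r(\delta\cdot\theta)=\delta^rh_r(\theta),\quad\partial_uh_r=h_{r-1},\quad2\partial_vh_r=h_{r-2},\quad rh_r=uh_{r-1}+vh_{r-2}.\tag{A1}
$$

Also, $r!\,h_r(u,-1)$ is the Hermite polynomial, which has $r$ simple real zeros. Our first lemma is a Bernstein-type inequality of the kind studied in Ref. [17].

**Lemma 1.** *Let $g$ be a real linear combination of a fixed number of functions $e_{\theta_k}$, and let $J$ be a compact interval.*

*(a) If the $\theta_k$ lie in a fixed compact subset of $\{|v|<\varepsilon\}$, then $|g(z)|\le Ce^{\varepsilon|z|^2/2}\|g\|_{L^2(J)}$ for all $z\in\mathbb C$.*

*(b) If a sequence of such $g$ is bounded in $L^2(J)$ and all $\theta_k\to0$, then a subsequence converges locally uniformly to a polynomial.*

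*Proof.* (a) Let $\mathcal F$ be the Hilbert space of entire functions that are square integrable against $e^{-\varepsilon|z|^2}$. Its elements satisfy $|g(z)|\le Ce^{\varepsilon|z|^2/2}\|g\|_{\mathcal F}$, so it suffices to prove $\|g\|_{\mathcal F}\le C\|g\|_{L^2(J)}$. The element $g\in\mathcal F$ depends analytically on its coefficients and on the $\theta_k$.

Suppose the inequality fails. Normalize the coefficient vector to the unit sphere and introduce a real variable $y$. The semianalytic set $\{\|g\|_{L^2(J)}^2<y\|g\|_{\mathcal F}^2\}$ then has a closure point with $y=0$. By the curve selection lemma [18], an analytic arc starts at that point and lies in the set for $s>0$. Along it, $g=s^pg_p+O(s^{p+1})$ in $\mathcal F$, with $g_p\ne0$. An entire function $g_p\neq0$ cannot vanish on $J$, so the ratio of the two norms has a positive limit. This contradicts $y\to0$.

(b) Part (a) and Montel's theorem give a convergent subsequence. Consider the vectors $\mathbf h_r=(h_r(\theta_k))_k$ over the polynomial ring in all the $\theta_k$. By Hilbert's basis theorem, there is $R$ such that $\mathbf h_r=\sum_{l<R}p_{rl}\mathbf h_l$ for every $r\ge R$. Taking weighted homogeneous parts, we may assume $p_{rl}(0)=0$. Hence every Taylor coefficient of $g$ of order at least $R$ tends to zero. ∎

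**Lemma 2.** *For every $\rho>0$ there is $C$ such that, for small $\delta$ and every $K\le\bar K$, each peak of $f^K$ with $|\theta|\ge\rho$ has norm at most $C\|f^K-f_\delta\|$.*

*Proof.* Take a sequence of counterexamples with $\delta\to0$. Along a subsequence, each $\theta_k$ converges or tends to infinity. Let $h$ be the sum of the peaks with $\theta_k\not\to0$. By positivity, each of them has norm at most $\|h\|$, so $\|f^K-f_\delta\|=o(\|h\|)$. Apply Lemma 1(b) to $(f_\delta-f^K+h)/(\phi\|h\|)$. It shows that, along a subsequence, $h/\|h\|\to P\phi$ in norm for a nonzero polynomial $P$.

If $\theta_k\to\infty$, the logarithm of the peak is, up to a constant, a diverging multiple of a polynomial that has a nonconstant limit along a subsequence. The normalized peak then concentrates on a finite set, so it tends weakly to zero in $L^2(I)$. Consequently $P$ is a linear combination of functions $e_\theta$ with $\theta\ne0$. This is impossible, since distinct $e_\theta$ are linearly independent over the polynomials. ∎

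**Lemma 3.** *Let $q\ge3$ and $0\ne Q\in\operatorname{span}(h_{q-1},h_q)$. Then $Q$ and $\nabla Q$ have no common zero other than $\theta=0$.*

*Proof.* At $\theta\ne0$, no two consecutive $h_r$ vanish. For $v\ne0$ this follows by running the recurrence in (A1) down to $h_0=1$, and for $v=0$ it follows from $h_r=u^r/r!$. A common zero therefore requires $Q$ to be a multiple of $h_q-yh_{q-1}$ for some $y$. It also requires $h_{q-3+k}=y^kh_{q-3}\ne0$ for $k=1,2,3$. The recurrence at $r=q$ and $r=q-1$ now gives $qy^2=uy+v=(q-1)y^2$, a contradiction. ∎

## Appendix B: Derivation of the approximation errors

Put $N=3K_0$ and $S(t)=\sum_{i=0}^{N-1}(t-i)_+$. Write $m^{(r)}=(m_0,\dots,m_{r-1})$, and define $\mu^{(r)}$ likewise.

**Generic shapes.** When all $v_k=0$ and the $u_k$ are distinct, the Jacobian of $m^{(N)}$ on $\Omega_{K_0}$ is a nonzero multiple of a confluent Vandermonde determinant, by (A1). So it does not vanish identically, as is also known from Ref. [19]. Null sets of $\mathbb R^N$ therefore pull back to null sets of shapes.

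Let $\mathcal M_{j,r}=m^{(r)}(\Omega_j)$, which is semialgebraic. For almost every $\omega_0$, the following hold for all $j\le K_0$ and $r\le N$.

* **(G1)** The point $\mu^{(r)}$ is not on the boundary of $\mathcal M_{j,r}$.
* **(G2)** It is a regular value of $m^{(r)}$ on $\Omega_j$.
* **(G3)** The fiber of $\overline{\mathcal M_{j,r+1}}$ over $\mu^{(r)}$ is the closure of the fiber of $\mathcal M_{j,r+1}$.

Indeed, boundaries of semialgebraic sets are null, and (G2) is Sard's theorem. For (G3), take a cylindrical decomposition [20]. Over each open cell of $\mathbb R^r$, the set $\mathcal M_{j,r+1}$ is a union of graphs of continuous functions and bands between them. Closure commutes with taking fibers there.

**The numbers $r_j$ and $d_j$.** By (G2), $r_j\le3j$ for $j<K_0$. By (G1), $d_j>0$. One peak can match any three moments with $\mu_0>0$, so $r_1=3$.

Put $r=r_j$, let $\omega\in\Omega_j$ match $\mu^{(r)}$, and put $y_i=\mu_i-m_i(\omega)$. Then $y_r\ne0$. At successive zeros of $h_{r+1}(\cdot,-1)$, its derivative $h_r(\cdot,-1)$ alternates in sign. Hence there are $\theta$ and $A>0$ with $h_{r+1}(\theta)=0$ and $Ah_r(\theta)=y_r$. Add to $\omega$ a peak of weight $AR^{-r}$ at

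$$
R\cdot\big(\theta+(y_{r+1}/(Ry_r),\,0)\big).
$$

As $R\to\infty$, its moments of orders $0,\dots,r+1$ tend to $(0,\dots,0,y_r,y_{r+1})$. So $\mu^{(r+2)}\in\overline{\mathcal M_{j+1,r+2}}$, and (G1) gives $r_{j+1}\ge r_j+2$. By induction, $r_j\ge2j+1$.

**Upper bound on $\Delta_j$.** We use the expansion

$$
\phi F_{\delta\cdot\omega}-f_\delta=\phi\sum_{i\ge0}\delta^i(m_i(\omega)-\mu_i)x^i.\tag{B1}
$$

Fix $\varepsilon>0$ and keep $r=r_j$. Choose $\omega$ matching $\mu^{(r)}$ such that $y=m_r(\omega)-\mu_r$ satisfies $|y|\le(1+\varepsilon/2)d_j$. Let $\sum p_ix^i$ be the monic polynomial that attains $\gamma_r$. For a small fixed $\varepsilon'$, consider the $\omega'$ within $\varepsilon'$ of $\omega$ such that

$$
|m_i(\omega')-\mu_i-yp_i\delta^{r-i}|\le\varepsilon'\delta^{r-i}\qquad(i<r).
$$

By (G2), the submersion theorem and (B1), for small $\delta$,

$$
\text{these }\omega'\text{ have measure}\ge C^{-1}\delta^{S(r)},\quad\text{and}\quad\|\phi F_{\delta\cdot\omega'}-f_\delta\|\le(1+\varepsilon)d_j\gamma_r\delta^r.\tag{B2}
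$$

**Lower bound on $\Delta_j$.** We use induction, starting from $\Delta_0\asymp1$. Take a sequence of fits $f^j$ with error $O(\delta^r)$. All their $\theta_k$ tend to zero. Otherwise Lemma 2 would let us delete a peak and obtain $\Delta_{j-1}=O(\delta^r)$ along a subsequence. By Lemma 1(b), we may assume that

$$
g_\delta=\delta^{-r}(f^j-f_\delta)/\phi\longrightarrow P=\sum_lp_lx^l
$$

for a polynomial $P$. We claim that $P$ has degree $r$ and that $|p_r|\ge d_j$.

For real $s,\tau$ and a standard normal variable $X$, define $\mathcal Tg(z)=\mathbb E\,g(z+s+\sqrt\tau X)$. The square root is imaginary when $\tau<0$. For $|\tau v|<1$, a Gaussian integral gives

$$
\mathcal Te_\theta=\frac{1}{\sqrt{1-\tau v}}\exp\Big(\frac{\tau u^2+2us+vs^2}{2(1-\tau v)}\Big)\,e_{\theta'},\qquad\theta'=\frac{(u+vs,\ v)}{1-\tau v}.
$$

This has two consequences. First, $\mathcal T(f^j/\phi)=F_{\delta\cdot\omega'}$ for some $\omega'\in\Omega_j$. Second, $\mathcal T(f_\delta/\phi)=F_{\delta\cdot\omega_0'}$ with $\omega_0'\to\omega_0$. Lemma 1(a), with small $\varepsilon$, and dominated convergence show that $\mathcal Tg_\delta\to\mathcal TP$ locally uniformly. Comparing Taylor coefficients, we obtain $m^{(r)}(\omega')\to\mu^{(r)}$ and

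$$
m_r(\omega')-\mu_r\longrightarrow\sum_{l\ge r}\frac{l!}{r!}\,p_l\,h_{l-r}(s,\tau).
$$

By (G3), the right side has absolute value at least $d_j$ for every $(s,\tau)$. If $\deg P>r$, its leading weighted homogeneous part takes both signs, so it has a real zero. This is impossible, and the claim follows. Thus $\|P\phi\|\ge d_j\gamma_r$, which completes the proof of Proposition 1. ∎

**Doublets.** Now let $\omega_0$ be as in Theorem 2. Let $p$ and $\bar p=1-p$ be its normalized weights, and put $(u,v)=\theta_1-\theta_2$. The third and fourth derivatives of $\log F_{\omega_0}$ at zero are

$$
p\bar p\,u\big(3v+(\bar p-p)u^2\big),\qquad p\bar p\big(3v^2+6(\bar p-p)u^2v+(1-6p\bar p)u^4\big).
$$

If the first vanishes, the second equals $3p\bar pv^2$ when $u=0$, and $-\frac23p\bar p(1-p\bar p)u^4$ otherwise. So $r_1\in\{3,4\}$, in agreement with Ref. [12].

It follows that $f_\delta$ equals a single peak plus $\pm d_1\delta^{r_1}x^{r_1}\phi+O(\delta^{r_1+1})$. Near $\mu_0\phi$, single peaks form a smooth embedded manifold with tangent space $\operatorname{span}(\phi,x\phi,x^2\phi)$. This gives the stated formula for $\Delta_1$.

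Moreover, $\omega_0$ is a regular point of $m^{(5)}$. Otherwise some nonzero $Q\in\operatorname{span}(h_0,\dots,h_4)$ would vanish with its gradient at both $\theta_1$ and $\theta_2$. The span is translation invariant, so we may take $\theta_1=0$. Then $Q\in\operatorname{span}(h_3,h_4)$, contradicting Lemma 3.

A constant factor tending to one can be absorbed into $\phi$ without affecting any of our estimates.

## Appendix C: Derivation of the prior volumes

Fix a small $\rho>0$, and call a peak *near* if $|\theta|\le\rho$. For near peaks with bounded $A$, the prior density in the coordinates $(A,u,v)$ is bounded above and below. A configuration is near if all its peaks are.

**Lemma 4.** *Let $y$ lie in a fixed compact subset of $(0,\infty)\times\mathbb R^4$, and let $\eta$ be small. The near configurations in $\Omega_i$ with $|m_r-y_r|\le\eta$ for $0\le r\le4$ have measure at most*

$$
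C\eta^3\quad(i=1),\qquad C\eta^4\log^2(1/\eta)\quad(i=2),\qquad C\eta^{9/2}\quad(i\ge3).
$$

*Proof.* Let $\chi_r$ be the $r$th derivative of $\log F_\omega$ at zero. Each of $m_0,\chi_1,\dots,\chi_4$ is confined to an interval of length $C\eta$. Put $p_k=A_k/m_0$, and assume by symmetry that $p_1\ge1/i$. Put $\tilde u_k=u_k-\chi_1$ and $\tilde v_k=v_k-v_1$. We use the coordinates $m_0,\chi_1,\chi_2$ and $(p_k,\tilde u_k,\tilde v_k)_{k\ge2}$, whose Jacobian is bounded above and below. The first three contribute $C\eta^3$. In the others,

$$
\chi_3=\sum_kp_k(\tilde u_k^3+3\tilde u_k\tilde v_k),\qquad
\chi_4=\sum_kp_k(\tilde u_k^4+6\tilde u_k^2\tilde v_k+3\tilde v_k^2)-3\Big(\sum_kp_k(\tilde u_k^2+\tilde v_k)\Big)^2 .
$$

For $i=2$, the condition on $\chi_3$ confines $\tilde v_2$ to length $C\min(1,\eta/(p_2|\tilde u_2|))$. Integrating over $p_2$ and $\tilde u_2$ gives $C\eta\log^2(1/\eta)$.

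For $i\ge3$, assume $p_2\le p_3$. The condition on $\chi_3$ confines $(\tilde v_2,\tilde v_3)$ to a strip of width $C\eta/\max(p_2|\tilde u_2|,p_3|\tilde u_3|)$. The part of $\chi_4$ quadratic in $\tilde v$ is

$$
3\sum_{k<l}p_kp_l(\tilde v_k-\tilde v_l)^2\ge3p_1p_2(\tilde v_2^2+\tilde v_3^2).
$$

So on each line parallel to the strip, the condition on $\chi_4$ leaves length at most $C\sqrt{\eta/p_2}$. The admissible area is therefore at most

$$
C\eta^{3/2}\,p_2^{-5/6}|\tilde u_2|^{-1/3}(p_3|\tilde u_3|)^{-2/3},
$$

which is integrable in the remaining coordinates. ∎

**Lemma 5.** *Fix $B\ge1$, $j\ge1$ and $q=2j+1$. The near configurations in $\Omega_i$ with $1/B\le m_0\le B$ and $|m_r|\le B\delta^{\min(r,q)}$ for $1\le r\le q+1$ have measure at most $\delta^{\min(3i,\,3j+7/2)-o(1)}$.*

*Proof.* For $j=1$, cover the admissible moments by $O(\delta^{-6})$ cubes of side $\delta^3$ and apply Lemma 4.

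Let $j\ge2$. Dilate the configuration by $1/\delta$, which takes out a factor $\delta^{3i}$. Now $|\theta_k|\le1/\delta$ and $|m_r|\le B$ for $r\le q$. Divide the plane into the region $|\theta|\le1$, labeled $R=1$, and the dyadic shells $R/2<|\theta|\le R$. There are $O(\ell^i)$ assignments of peaks to these regions. Fix one, ordered so that $R_1\ge\dots\ge R_i$.

For $k\le\min(i,3)$, choose $Q_k\in\operatorname{span}(h_{q-k+1},\dots,h_q)$ with unit coefficient vector that vanishes at $\theta_1,\dots,\theta_{k-1}$. It can be chosen as a measurable function of these points. The moment bounds give the triangular system

$$
\Big|\sum_{l\ge k}A_lQ_k(\theta_l)\Big|\le C .
$$

Hence the admissible weights have measure at most $C\prod_{k\le\min(i,3)}\min(1,|Q_k(\theta_k)|^{-1})$.

By homogeneity, $|Q_k(R\cdot\theta)|\ge R^{q-k+1}|\tilde Q(\theta)|$ for a unit vector $\tilde Q$ in the same span. For $k\le2$, Lemma 3 and compactness show that $\{|\tilde Q|\le\varepsilon\}$ has area at most $C\varepsilon$ in the shell $\frac12\le|\theta|\le1$. For $k=3$, the Remez inequality for polynomials of degree at most $q$ [21] bounds this area by $C\varepsilon^{1/q}$. Note that $(q-2)/q\ge\frac12$. Integrating over $\theta_i,\dots,\theta_1$ in this order, we obtain the bound

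$$
C\ell^2\prod_{k\le i}R_k^{3-\sigma_k},\qquad(\sigma_1,\sigma_2,\sigma_3,\sigma_4,\dots)=(q,\,q-1,\,\tfrac12,\,0,\dots).
$$

Both $R_k$ and $\sigma_k$ are nonincreasing. With $\sigma=\sum_{k\le i}\sigma_k$, Chebyshev's sum inequality bounds the product by

$$
\Big(\prod_kR_k\Big)^{3-\sigma/i}\le C\max(1,\delta^{\sigma-3i}).
$$

The original measure is thus at most $\delta^{\min(3i,\sigma)-o(1)}$. For $i\le2$ we have $\sigma\ge3i$. For $i\ge3$ we have $\sigma=4j+\frac32\ge3j+\frac72$. ∎

Let $V_i(\eta)$ be the prior probability that all peaks of $f^i$ are near and $\|f^i-f_\delta\|\le\eta$. By Lemma 1(a), the configuration of such a fit satisfies

$$
|m_r-\delta^r\mu_r|\le C_r\eta\qquad(r\ge0).\tag{C1}
$$

From now on, $\alpha=3$ in the case of Theorem 1 and $\alpha=r_1$ in the case of Theorem 2.

**Lemma 6.** *The following hold for almost every shape and all $t>0$, and for every doublet and $0<t\le r_1$. Let $j$ be the least index with $t\le r_j$. Put $G=3t$ if $j=1$, and $G=3j+S(t)$ otherwise. There is $\varepsilon_0>0$ such that, whenever $\eta=\delta^{t+o(1)}$ and $\delta$ is small:*

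*(a) $V_i(\eta)=0$ for $i<j$, $V_j(\eta)\le\delta^{G-o(1)}$, and $V_i(\eta)\le\delta^{G+\varepsilon_0}$ for $i>j$.*

*(b) If $t<r_j$, then $V_j(\eta)=\delta^{G+o(1)}$.*

*(c) If $t=r_j$, then $V_j((1+\varepsilon)\Delta_j)=\delta^{G+o(1)}$ for each $\varepsilon>0$. Moreover, $V_{j+1}(\eta)=\delta^{G+\alpha+o(1)}$, and $V_i(\eta)\le\delta^{G+\alpha+\varepsilon_0}$ for $i>j+1$.*

*Proof.* For $i<j$ we have $\Delta_i\gg\eta$, so $V_i(\eta)=0$. When $j=1$, all the other upper bounds follow from (C1) and Lemma 4.

To obtain them for $j\ge2$, we average over the truth. Fix integers $i,k,B\ge1$ and a rational $t>0$, and put $q=2k+1$. For $y\in\mathbb R^N$, let $X(y,\delta)$ consist of the $\omega\in\Omega_i$ such that $\delta\cdot\omega$ is near, $1/B\le m_0(\omega)\le B$, and

$$
|m_r(\omega)|\le B\max(1,\delta^{t-r})\quad(r\le q+1),\qquad|m_r(\omega)-y_r|\le B\delta^{t-r}\quad(r<N).
$$

Fubini's theorem and Lemma 5, applied at the scale $\delta^{\min(1,t/q)}$, give

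$$
\int_{[-B,B]^N}\delta^{3i}|X(y,\delta)|\,dy\le\delta^{\Gamma-o(1)},\qquad\Gamma=S(t)+\min(1,t/q)\min(3i,3k+\tfrac72).
$$

Apply Markov's inequality and the Borel–Cantelli lemma along $\delta=2^{-p}$. They show that $\delta^{3i}|X(y,\delta)|\le\delta^{\Gamma-o(1)}$ for almost every $y$, simultaneously for the countably many choices of $i,k,B,t$. The bound extends to all $\delta$, because $X$ grows when we round $\delta$ down to a power of two and enlarge $B$ by a fixed factor.

Taking $y=\mu^{(N)}$ and using (C1), we get $V_i(\delta^t)\le\delta^{\Gamma-o(1)}$ for almost every shape. Since $V_i$ is monotone and $\Gamma$ is continuous in $t$,

$$
V_i(\delta^{t+o(1)})\le\delta^{S(t)+\min(3i,\,3k+7/2)-o(1)}\qquad\text{for all real }t\ge2k+1 .
$$

In (a) we may take $k=j-1$, since $t>r_{j-1}\ge2j-1$. In (c) we may take $k=j$. This proves the upper bounds.

We turn to the lower bounds. For $V_1$, take a parameter ball of radius $\eta/C$ or $\varepsilon\Delta_1/C$ around an almost optimal single peak. For $j\ge2$, the first bound in (c) is (B2), since dilation multiplies measure by $\delta^{3j}$. The remaining bounds follow by letting $t'\downarrow t$ in

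$$
V_i(C\delta^{t'})\ge C^{-1}\delta^{3i+S(t')}.\tag{C2}
$$

We prove (C2) for generic shapes when $i\le K_0$ and $t'\le r_i$, and for doublets when $i=2$ and $t'\le5$. For $V_2$ at $t=r_1$, it gives the required exponent because $6+S(r_1)=4r_1$ for $r_1=3,4$.

Put $r=\min(\lceil t'\rceil,N)$. Take a regular point $\omega\in\Omega_i$ of $m^{(r)}$ over $\mu^{(r)}$, choosing $\omega_0$ if $i=K_0$. The nearby $\omega'$ with $|m_l(\omega')-\mu_l|\le\delta^{t'-l}$ for $l<r$ have measure at least $C^{-1}\delta^{S(t')}$. For these $\omega'$, the terms of (B1) of order below $r$ are $O(\delta^{t'})$. The others sum to $O(\delta^r)$, which suffices if $r\ge t'$. Otherwise $r=N$, $\omega=\omega_0$, and $m^{(N)}$ is a local diffeomorphism. These terms then sum to $O(\delta^N|\omega'-\omega_0|)=O(\delta^{t'+1})$. Dilation by $\delta$ gives (C2). ∎

## Appendix D: Finite-size and noise effects

Call $w$ *moderate* if all $b_k\le\ell^2$ and $|c_k|\le\ell^{4/5}$. The other parameters have prior probability at most $\exp(-\ell^{8/5}/C)$.

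Let $g$ be a real combination of at most $\bar K+K_0$ Gaussians. Put $\|g\|_n^2=n^{-1}\sum_ig(x_i)^2$ and $\zeta(g)=n^{-1/2}\sum_i\xi_ig(x_i)$. In settings (b) and (c),

$$
H=\frac\kappa2\|g\|_n^2-\sqrt{\beta/\beta_0}\,\sqrt\kappa\,\zeta(g)\quad\text{for }g=f^K-f_\delta,\qquad\beta\le\beta_0 .
$$

Suppose the Gaussians in $g$ are moderate, and cut $I$ into intervals of length comparable to $\ell^{-3}$. When one of these is rescaled to $[0,1]$, each Gaussian becomes a multiple of some $e_\theta$ with $\theta$ in a fixed compact set. Lemma 1(a) and Cauchy's estimate give $\|g\|_\infty\le C\ell^{3/2}\|g\|$ and $\|g'\|\le C\ell^3\|g\|$ on $I$. The Riemann sum error is at most $C(\|g\|\|g'\|+\|g\|_\infty^2)/n$. Since $n\ge\ell^4$,

$$
\|g\|_n^2=(1+O(1/\ell))\|g\|^2.\tag{D1}
$$

A nonzero difference of two combinations $g$ has boundedly many real zeros, by repeated division by an exponential and Rolle's theorem. These functions therefore form a VC-subgraph class. The entropy bound for such classes and Dudley's inequality [22, Theorem 2.6.7 and Corollary 2.2.8] give

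$$
\mathbb E\sup\big\{|\zeta(g)|:\|g\|_n=1,\ \max_i|g(x_i)|\le M\big\}\le C\sqrt{\log 2M}\qquad(M\ge1).
$$

We can always take $M=\sqrt n$, and for moderate $g$ we can take $M=C\ell^{3/2}$. By Markov's inequality, with probability tending to one,

$$
|\zeta(g)|\le\ell^{3/5}\|g\|_n\ \text{ for all }g,\qquad|\zeta(g)|\le\ell^{1/10}\|g\|\ \text{ for moderate }g.\tag{D2}
$$

We work on this event, which does not depend on $\kappa$.

Put $U(w)=\kappa\|f^K-f_\delta\|^2/(2\ell)$ and $\dot H=\kappa\,\partial_\kappa H$. In all three settings, uniformly over moderate $w$,

$$
H/\ell=U+o(1)(1+U),\qquad\dot H/\ell=U+o(1)(1+U).\tag{D3}
$$

For arbitrary $w$, (D2) gives $(1+H^2+|\dot H|)e^{-H}\le\exp(2\ell^{6/5})$. Given a constant $B>0$, call $w$ *good* if it is moderate and $U\le B$. Then, for small $\delta$,

$$
\int_{w\text{ not good}}(1+H^2+|\dot H|)\,e^{-H}p(w\mid f^K)\,dw\le\delta^{B/2}.\tag{D4}
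$$

## Appendix E: Derivation of the scaling relations

Uniformity in $\kappa$ follows if we prove the conclusions along a subsequence of every sequence $(\delta,\kappa)$. So we may assume $\kappa=\delta^{-2t+o(1)}$ for some $t>0$. Take $j$ and $G$ from Lemma 6. We may also assume

$$
\frac{\kappa\Delta_j^2}{2\ell}=\alpha\,\frac{\kappa}{\kappa_j}\longrightarrow s\in[0,\infty].
$$

If $t<r_j$, then $s=0$. Put $B=2(G+\alpha+1)$ and $\eta=\sqrt{2B\ell/\kappa}$. Let $\nu(w)$ be the number of visible peaks, and let $Z_K^{(m)}$ be the contribution to $Z_K$ from good $w$ with $\nu=m$.

**Step 1: visible peaks.** Let $w$ be good. By Lemma 2, every peak that is not near has norm at most $C\eta$. So the near peaks alone fit $f_\delta$ within $C\eta$. Near peaks are visible for small $\delta$. A moderate visible peak has norm $a\delta^{o(1)}$, so if it is not near, then $a\le\delta^{t-o(1)}$. The prior probability of a good $w$ with $\nu=m$ is therefore at most

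$$
C\sum_{i\le m}V_i(C\eta)\,\delta^{(m-i)t-o(1)}.\tag{E1}
$$

**Step 2: hidden peaks.** Write $D=\operatorname{dist}(c,I)$. Consider peaks with

$$
a\le1,\qquad\sqrt\ell\le b\le2\sqrt\ell,\qquad2T\sqrt\ell\le D^2\le3T\sqrt\ell .
$$

They are hidden and moderate, their norm is at most $\delta^T$, and their prior probability is $e^{-O(\sqrt\ell)}=\delta^{o(1)}$. Adding them to a good fit changes $U$ by $o(1)$. Hence the lower bounds of Lemma 6 carry over to every larger model.

We next bound how much hidden peaks can improve a fit. At distance $y$ from the nearest end of $I$, a hidden peak $h$ is proportional to $\psi(y)=e^{-bDy-by^2/2}$. Since $\psi(y/2)^2\ge\psi(y)$, we have $\int_0^L\psi^2\ge\frac12\int_0^L\psi$. Also $\int_0^L\psi\le1/(bD)$. Therefore

$$
\|h\|_{L^1(I)}^2\le\frac{C\|h\|^2}{bD}\le C\ell^{-9/10}D\,\|h\|^2 .
$$

For good $w$, let $w'$ consist of its visible peaks, and write $f^K-f_\delta=g+\sum_kh_k$, where the $h_k$ here denote the hidden peaks. Lemma 1(a), applied to the near peaks, and positivity of the other visible peaks give $g\ge-C\eta$ on $I$. Since $h_k\ge0$,

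$$
\Big\|g+\sum_kh_k\Big\|^2-\|g\|^2\ge\sum_k\big(\|h_k\|^2-C\eta\|h_k\|_{L^1(I)}\big).
$$

We complete the square in each $\|h_k\|$, and use (D1) and (D2) for the statement about $H$. This gives

$$
U(w)\ge U(w')-C\ell^{-9/10}\sum_kD_k,\qquad H(w)\ge H(w')-C\sum_k\big(\ell^{1/10}D_k+\ell^{1/5}\big).
$$

Since $D_k\le C\ell^{4/5}$, the first inequality shows that

$$
U(w)\ge\frac{\kappa\Delta_j^2}{2\ell}-o(1)\qquad\text{for good }w\text{ with }\nu=j.\tag{E2}
$$

For the second, note that given $c$, a peak is hidden with probability $\exp(-\ell^{9/10}/(CD^2))$. The density of $c$ is at most $Ce^{-D^2/C}$. Integrating over one hidden peak therefore costs a factor of at most

$$
C\int\exp\Big(C\ell^{1/10}D+C\ell^{1/5}-\frac{\ell^{9/10}}{CD^2}-\frac{D^2}{C}\Big)dc\le\exp(-\ell^{9/20}/C').
$$

Consequently,

$$
Z_K^{(m)}=o(Z_m)\qquad(K>m).\tag{E3}
$$

**Step 3: the two phases.** Combine Lemma 6 with (D3), (E1), (E2) and the lower bounds of Step 2. When $t=r_j$, use $t\ge\alpha$ in (E1). For some $\varepsilon_1>0$, we obtain the following.

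1. $Z_K^{(m)}=0$ for $m<j$.
2. If $K\ge j$ and $s\le\alpha$, then $Z_K^{(j)}=\delta^{G+s+o(1)}$, and $U\to s$ in probability within this phase. If $s>\alpha$, then $Z_K^{(j)}\le\delta^{G+\alpha+\varepsilon_1}$.
3. If $t<r_j$, then $Z_K^{(m)}\le\delta^{G+\varepsilon_1}$ for $m>j$.
4. If $t=r_j$ and $K>j$, then $Z_K^{(j+1)}=\delta^{G+\alpha+o(1)}$, and $U\to0$ in probability within this phase. Also, $Z_K^{(m)}\le\delta^{G+\alpha+\varepsilon_1}$ for $m>j+1$.

The concentration statements hold because the upper and lower bounds on the prior mass of each phase have the same exponent. The part of a phase where $U$ exceeds the stated limit by $\varepsilon$ thus has relative weight at most $\delta^{\varepsilon-o(1)}$. By (D4), parameters that are not good contribute at most $\delta^{G+\alpha+1}$, even with the weight $1+H^2+|\dot H|$.

**Step 4: model selection.** Suppose $s\ne\alpha$. Put $m=j$ if $s<\alpha$, and $m=j+1$ if $s>\alpha$. By Step 3, every contribution to $Z_K$ other than $Z_K^{(m)}$ is smaller than $Z_m$ by a power of $\delta$. Together with (E3), this gives $Z_K=o(Z_m)$ for all $K\ne m$. For $K\ge m$, Step 3 also gives $Z_K\sim Z_K^{(m)}$. This proves (i) and (ii).

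**Step 5: specific heat.** The restriction $\kappa\le\kappa_K$ means that either $K>j$, or $K=j$ and $s\le\alpha$. If $K=j$ or $s\ne\alpha$, one phase dominates. Since $U$ is bounded on the good set, (D3) and (D4) give $\mathcal C_K=o(\ell^2)$.

It remains to treat $K>j$ and $s=\alpha$, that is, $\kappa\sim\kappa_j$. Let $\Pi(\kappa)$ be the posterior probability of $\nu=j+1$. By Step 3, $H/\ell$ tends in mean square to $0$ conditionally on this event, and to $\alpha$ conditionally on its complement. Hence

$$
\mathcal C_K/\ell^2=\alpha^2\,\Pi(1-\Pi)+o(1).\tag{E4}
$$

The event does not depend on $\kappa$. Differentiating under the integral sign, we obtain

$$
\frac{d}{d\log\kappa}\log\frac{\Pi}{1-\Pi}=\langle\dot H\mid\nu\ne j+1\rangle-\langle\dot H\mid\nu=j+1\rangle=(\alpha+o(1))\ell
$$

along every sequence with $\kappa\sim\kappa_j$. By (ii) and continuity, there is $\kappa_{j,K}\sim\kappa_j$ with $\Pi(\kappa_{j,K})=\frac12$. Integrating from this point and substituting in (E4) gives

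$$
\frac{\mathcal C_K}{\ell^2}=\frac{\alpha^2}{4\cosh^2\!\big(\frac\alpha2\,\ell\log(\kappa/\kappa_{j,K})\big)}+o(1).
$$

Each summand of Eq. (3) tends to zero when $\kappa/\kappa_j$ stays away from one. This proves (iii), and completes the proofs of Theorems 1 and 2. ∎

**Proof of Theorem 3.** Choose $\rho$ so that all near peaks lie in the support of the conditioned prior. Appendices C and D apply unchanged. For small $\delta$ there are no hidden peaks, so $\nu=K$ in the model $f^K$. The upper bounds of Step 3 still hold, and so do its lower bounds on $Z_m^{(m)}$. These are all that the proof of (i) requires. For $\kappa_j/2\le\kappa\le2\kappa_j$, the model $f^{j+1}$ has only the phase $\nu=j+1$, in which $U\to0$. By (D3) and (D4), $\mathcal C_{j+1}=o(\ell^2)$. ∎
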